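\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,url}

\newcommand{\MP}{\textsc{MinProof}}
\newcommand{\E}{\mathbb{E}}

\title{Minimal Proofs with Transpositions:\\
A Classification of Uniform Modal Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Minimal Proof Search finds a cheapest proof that a state satisfies a formula
of Modal Logic K, but it pays for a subproof each time the subproof is used.
If transpositions are paid for only once, the problem becomes NP-hard.
We ask which formulas are responsible.

We fix the formula, take an explicit game automaton and a price list as input,
and charge once for each pair of a state and an occurrence of a literal.
For uniform formulas, in which no atom occurs with both signs, exactly four
behaviours arise, and the syntax tree determines which.
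The problem is polynomial, or APX-complete, or has approximation threshold
$\Theta(\log n)$, or is as hard to approximate as Min-Rep.
The first two cases are governed by an integer $\kappa\geq2$ read off the
formula. We achieve ratio $\kappa/2$.
Under the Unique Games Conjecture this ratio is within $1/2$ of the best
possible, and it is the best possible when no conjunction joins two modal
subformulas.

As such, the classification places minimum cut, vertex cover in partite
hypergraphs, and set cover on a single scale of modal formulas.
\end{abstract}

\section{Introduction}

A model checker or a game solver is more useful when it justifies its answer
with a small proof.
Saffidine's Minimal Proof Search (MPS)~\cite{Saf} returns a proof or disproof
of minimal cost for Multi-agent Modal Logic K.
Its proofs are trees and its costs are computed recursively.
A position reached by two move orders, a \emph{transposition}, is therefore
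counted twice, although a stored proof needs it only once.
Saffidine leaves the efficient treatment of transpositions to future work.

In general no efficient treatment can be expected.
Minimal solution graphs of And/Or graphs are NP-hard to find~\cite{Sahni}.
So are minimal CTL counterexamples~\cite{CGMZ}, and so are the true proof
numbers~\cite{Gao} sought by the graph versions of Proof Number
Search~\cite{SAU,Mul}.
Alrabbaa et al.\ study the analogous problem for description logics~\cite{ABB}.

However, the framework of~\cite{Saf} does not start from an And/Or graph.
It keeps the rules of the game in an automaton and the property in a formula,
and the formula is typically short and fixed.
This suggests a question that the And/Or formulation hides:
\emph{for which formulas can a minimal proof with transpositions be found, and
how closely can it be approximated for the others?}

In this article, we answer the question for uniform formulas, those in which
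no atom occurs with both signs.
The automaton is given explicitly and has $n$ states.
The input also gives a price to each pair of a state and an occurrence of a
literal, and a proof pays once for each pair that it uses.
Write the formula in negation normal form.
\begin{itemize}
\item If no diamond lies below a box, an integer $\kappa\geq 2$ computed from
the formula gives a $\kappa/2$-approximation.
The problem is polynomial if $\kappa=2$ and APX-hard if $\kappa\geq3$.
\item If some diamond lies below a box, but no such diamond has below it a box
or a conjunction of two modal formulas, then the best polynomial-time ratio is
$\Theta(\log n)$, unless $\mathrm{P}=\mathrm{NP}$.
\item In the remaining case no ratio $2^{\log^{1-\varepsilon}n}$ is
achievable, unless NP has quasi-polynomial algorithms.
\end{itemize}
The algorithms apply to all formulas; only the lower bounds need uniformity.
In game terms, helpmates are easy, wins in two moves are logarithmically
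approximable, and wins in three moves already fall in the last class.
The boundary of tractability is less predictable.
It separates $\Box(p\vee\Box r\vee\Box s)$, which is polynomial, from
$\Box(p\vee\Box(\Box r\vee\Box s))$, which is APX-hard.

Our problem is a case of Minimum Monotone Satisfying Assignment, which is hard
to approximate already at depth three~\cite{ABMP,DS}.
Alternation depth does not explain the classification, since the two formulas
above, as well as $\Box\Diamond p$ and
$\Box\Diamond(\Diamond p\wedge\Diamond r)$, all unfold into conjunctive normal
forms of polynomial size or into circuits of depth three.
Syntactic classifications of approximability go back to Kolaitis and
Thakur~\cite{KT} for quantifier prefixes and to Khanna et al.~\cite{KSTW} for
Boolean constraints.

The closest results we know concern fixed conjunctive queries.
Hu and Sintos~\cite{HS} study the smallest subdatabase that preserves the
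answers to a query.
Freire et al.~\cite{FGIM} and Makhija and Gatterbauer~\cite{MG} study the
cheapest deletion that destroys all matches of a query.
They prove dichotomies for queries without self-joins, in which the easy
cases are minimum cuts, and~\cite{MG} approximates every case within the number
of atoms.
For formulas built from boxes and disjunctions alone, our problem is such a
deletion problem for a tree-shaped query, and our polynomial case agrees with
theirs.
Conjunctions and diamonds take us outside that setting, and conjunctions create
a hard case of their own (Sect.~\ref{sec:forks}).

Our constant-factor algorithm extends Lov\'asz's rounding for partite
hypergraphs~\cite{Lov} to nested formulas.
The logarithmic algorithm uses the rounding of Garg, Konjevod and
Ravi~\cite{GKR}, first derandomized in~\cite{CCGG}, on a forest of paths as
in~\cite{Lae}.
The lower bounds start from known hardness results, which we state where they
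are used.

Section~\ref{sec:def} defines the problem and the classes of formulas.
Section~\ref{sec:alg} presents the algorithms, and Sect.~\ref{sec:low} shows
how far they are optimal.
We end with a discussion of what remains open.

\section{Definitions}
\label{sec:def}

\subsection{Game Automata and Formulas}

A \emph{game automaton} consists of a finite set $Q$ of states, a set of true
atoms for each state, and a transition relation $\xrightarrow{a}$ on $Q$ for
each agent $a$. We write $n=|Q|$.

Formulas are built from literals with $\wedge$, $\vee$, $\Box_a$ and
$\Diamond_a$. Agents are omitted when they do not matter.
A disproof of $\phi$ amounts to a proof of the negation normal form of
$\neg\phi$, so we only speak of proofs.
A formula is \emph{uniform} if no atom occurs both negated and unnegated.

Throughout, a \emph{subformula} is an occurrence in the syntax tree, and
\emph{below} means strictly below in that tree.
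A \emph{modality} is a subformula $\Box\chi$ (a \emph{box}) or $\Diamond\chi$
(a \emph{diamond}).
A subformula is \emph{modal} if it is or contains a modality, and
\emph{propositional} otherwise.

\subsection{Proofs with Transpositions}

A \emph{node} is a pair $(q,\psi)$ of a state and a subformula.
It is a \emph{leaf} if $\psi$ is a literal.
The children of $(q,\psi_1\wedge\psi_2)$ and of $(q,\psi_1\vee\psi_2)$ are
$(q,\psi_1)$ and $(q,\psi_2)$.
The children of $(q,\Box_a\psi)$ and of $(q,\Diamond_a\psi)$ are the nodes
$(q',\psi)$ with $q\xrightarrow{a}q'$.

\begin{definition}
A set $X$ of leaves \emph{supports} a leaf if it contains it.
It supports a conjunction or box node if it supports all its children, and a
disjunction or diamond node if it supports at least one child.
\end{definition}

A set of true leaves supports $(q,\phi)$ exactly when it contains the leaves of
a proof tree for $q\models\phi$ in the sense of~\cite{Saf}.

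\begin{definition}
Fix a formula $\phi$.
An instance of $\MP(\phi)$ is a game automaton, a state $q_0$, and a price
$w(v)\in\mathbb{Q}_{\geq0}\cup\{\infty\}$ for each leaf $v$, with $w(v)=\infty$
if the literal is false in the state.
The task is to find a set $X$ that supports $(q_0,\phi)$ and minimizes
$w(X)=\sum_{v\in X}w(v)$.
\end{definition}

We assume that the optimum is finite, which is easy to test.
An infinite price on a true leaf is only a convenience. In our reductions it
can be replaced by any number exceeding the sum of the finite prices times the
approximation ratio under consideration.

\begin{example}
Let the atoms of $\phi$ be distinct and let all true leaves have price~$1$.
The cost is then the number of atomic queries, one of the measures
of~\cite{Saf}, except that no query is counted twice.
\end{example}

\begin{example}
\label{ex:inner}
To charge for the nodes of an inner subformula $\psi$, replace $\psi$ by
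$\psi\wedge p$, where the new atom $p$ is true everywhere.
This changes none of the classes and parameters defined below.
Our algorithms thus also apply to the total weight of the distinct nodes of a
proof.
\end{example}

\subsection{Shapes of Formulas}

A \emph{fork} is a conjunction whose two sides are modal.

\begin{definition}
A formula is \emph{flat} if no diamond is below a box.
It is \emph{branching} if some diamond that is below a box has a box or a fork
below it. It is \emph{linear} if it is neither flat nor branching.
\end{definition}

The \emph{width} $b$ of a formula without diamonds is $0$ for a literal, and
\[
b(\psi_1\wedge\psi_2)=\max_i b(\psi_i),\quad
b(\psi_1\vee\psi_2)=b(\psi_1)+b(\psi_2),\quad
b(\Box\psi)=\max\{1,b(\psi)\}.
\]
Modal formulas have width at least $1$, and the width of a subformula never
exceeds that of the whole.

\begin{definition}
Let $\phi$ be flat. A \emph{choice} is a modal disjunction below a box.
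We let $\kappa(\phi)$ be the largest of the following numbers:
\begin{itemize}
\item $2$;
\item $b(\psi)$, for each choice $\psi$;
\item $b(\beta)+1$, for each box $\beta$ below a choice;
\item $b(\beta)+1$, for each fork $\beta$ below a choice.
\end{itemize}
We define $\kappa^-(\phi)$ in the same way without the last item.
\end{definition}

A fork below a choice is no wider than that choice, so
$\kappa-1\leq\kappa^-\leq\kappa$.
The two numbers agree if no fork is below a choice.
Table~\ref{tab:main} previews the results.

\begin{table}
\centering
\caption{The classification of uniform formulas.
Theorems~\ref{thm:up} and~\ref{thm:low} give the precise statements and
hypotheses.}
\label{tab:main}
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
Shape & Examples & Best ratio\\
\midrule
flat, $\kappa=2$ & $\Diamond\Diamond\Diamond p$;\ \ $\Box(p\vee\Box r\vee\Box s)$
 & $1$\\
flat, $\kappa\geq3$ & $\Box(\Box p\vee\Box r\vee\Box s)$;\ \
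 $\Box(p\vee\Box(\Box r\vee\Box s))$ & $>1$, in $[\kappa^-/2,\kappa/2]$\\
linear & $\Diamond\Box\Diamond p$;\ \ $\Box\Diamond(p\wedge\Diamond r)$
 & $\Theta(\log n)$\\
branching & $\Diamond\Box\Diamond\Box\Diamond p$;\ \
 $\Box\Diamond(\Diamond p\wedge\Diamond r)$ & $>2^{\log^{1-\varepsilon}n}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Finding Small Proofs}
\label{sec:alg}

The formula is fixed, so constants and exponents may depend on it.
We say that a leaf is \emph{bought} when it is put in $X$.

\subsection{A Linear Relaxation}

We first remove the parts of the formula where nothing can be shared.

\begin{lemma}
\label{lem:simplify}
To obtain a given approximation ratio for $\phi$, it suffices to obtain it for
each outermost box of $\phi$.
We may also assume that every propositional subformula is a literal.
\end{lemma}
\begin{proof}
The two sides of a conjunction have disjoint sets of leaves.
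Hence the optimum of a conjunction node is the sum of the optima of its
children. The optimum of a disjunction or diamond node is their minimum.
Starting from solutions for the outermost boxes at every state, we take unions
at conjunctions and the cheapest solution at disjunctions and diamonds.
This preserves the ratio.

If $\lambda$ is a maximal propositional subformula, the leaves under
$(q,\lambda)$ can only be reached through $(q,\lambda)$.
We replace $\lambda$ by a literal whose price at $q$ is the optimum of
$(q,\lambda)$, computed by the same recursion.
The shape and the widths are unchanged. \qed
\end{proof}

Our relaxations have a variable $y(v)\in[0,1]$ for each node $v$ considered,
with $y(v)=0$ for leaves of infinite price, and the constraints
\begin{equation}
\label{eq:lp}
\begin{aligned}
y(v)&\leq y(c) &&\text{for each child $c$ of a conjunction or box node $v$,}\\
y(v)&\leq y(c_1)+y(c_2) &&\text{for a disjunction node $v$ with children $c_1,c_2$.}
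\end{aligned}
\end{equation}
For every $X$ of finite cost, the indicator of the supported nodes satisfies
these constraints.

\subsection{Flat Formulas}

We give each modal subformula a random threshold, and make sure that every node
whose value reaches the threshold is supported.
At a disjunction the threshold has to be split between the two sides.
The point is to split it without making its distribution more concentrated,
however deep the nesting.

\begin{proposition}
\label{prop:round}
Let $\psi$ be a modal formula without diamonds whose propositional subformulas
are literals. Let $k$ be an integer such that either
\begin{enumerate}
\item[(a)] $\psi=\psi_1\vee\psi_2$ with both sides modal, and $b(\psi)\leq k$; or
\item[(b)] $b(\psi)\leq k-1$.
\end{enumerate}
Given $D\subseteq Q$, the cheapest set supporting all $(q,\psi)$ with $q\in D$
can be approximated within $k/2$ in polynomial time.
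\end{proposition}
\begin{proof}
Minimize $\sum w(v)y(v)$ over the leaves of finite price, subject
to~\eqref{eq:lp} and to $y(q,\psi)=1$ for $q\in D$.
The value $L$ of this program is at most the optimum.

\emph{Thresholds.}
Draw $U$ uniformly from $[-1,1]$.
In case (a), let $U_{\psi_1}=U$ and $U_{\psi_2}=-U$.
In case (b), let $U_\psi=U$.
Then go down the formula.
If $U_\chi$ is defined and $\chi=\chi_1\vee\chi_2$ has two modal sides, draw an
independent uniform sign $\sigma\in\{-1,1\}$ and let
\[
U_{\chi_1}=(U_\chi+\sigma)/2,\qquad U_{\chi_2}=(U_\chi-\sigma)/2 .
\]
These two variables add up to $U_\chi$, and each is again uniform on $[-1,1]$.
For any other $\chi$, the modal immediate subformulas inherit $U_\chi$.
Define
\[
\theta(\chi)=\frac{b(\chi)+U_\chi}{k},
\]
except that $\theta(\psi)=1$ in case (a).

Every random threshold is nonnegative and is uniform on an interval of length
$2/k$. In both cases $\theta(\psi)\leq1$.
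If $\chi=\chi_1\vee\chi_2$ has two modal sides, then
$\theta(\chi_1)+\theta(\chi_2)\leq\theta(\chi)$.
For any other $\chi$, each modal immediate subformula has threshold at most
$\theta(\chi)$.

\emph{Rounding.}
Let $\ell$ be a literal with parent $\chi$.
Note that $\chi$ is modal and that $\theta(\chi)$ is random.
If $\chi$ is a conjunction or a box, buy $(q,\ell)$ when
$\theta(\chi)\leq y(q,\ell)$.
If $\chi$ is the disjunction of $\ell$ and $\chi'$, buy $(q,\ell)$ when
\[
y(q,\chi')<\theta(\chi)\leq y(q,\chi')+y(q,\ell).
\]
In either case $\theta(\chi)$ has to fall in an interval of length $y(q,\ell)$.
The leaf is thus bought with probability at most $\frac k2y(q,\ell)$, and the
expected cost is at most $\frac k2L$.

We show by induction that $y(q,\chi)\geq\theta(\chi)$ implies that $(q,\chi)$
is supported.
If $\chi$ is a conjunction or a box, every child has value at least
$\theta(\chi)$. The leaf children are bought and the others are supported by
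induction.
If $\chi=\chi_1\vee\chi_2$ has two modal sides, then
$y(q,\chi_1)+y(q,\chi_2)\geq\theta(\chi_1)+\theta(\chi_2)$, so one side reaches
its threshold.
If $\chi$ is the disjunction of $\ell$ and $\chi'$, then either
$y(q,\chi')\geq\theta(\chi)\geq\theta(\chi')$ or $(q,\ell)$ is bought.
Since $\theta(\psi)\leq1$, all $(q,\psi)$ with $q\in D$ are supported.

\emph{Derandomization.}
There is a constant number of sign vectors.
For each of them the thresholds are affine in $U$, so the bought set changes at
only $O(n)$ values of $U$.
We try one value in each of the resulting open intervals and keep the cheapest
set. \qed
\end{proof}

\begin{proposition}
\label{prop:flat}
If $\phi$ is flat, $\MP(\phi)$ can be approximated within $\kappa(\phi)/2$ in
polynomial time.
\end{proposition}
\begin{proof}
Let $k=\kappa(\phi)$.
By Lemma~\ref{lem:simplify}, assume that $\phi$ is a box and that every
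disjunction in it is a choice.
Above the outermost choices there are only boxes and conjunctions.
The reachable leaves that are not below a choice must therefore be bought.
What remains is one independent problem for each outermost choice $\psi$:
support $(q,\psi)$ for all $q\in D$, where $D$ is the set of states at which
$\psi$ is reachable from the root.

Start at $\psi$ and, as long as the current subformula is a conjunction or
disjunction with a literal side, move to its modal side.
We stop at a subformula $\chi$ with $b(\chi)=b(\psi)$.
If $\chi$ is a box or a fork, it is below the choice $\psi$.
Then $b(\psi)\leq k-1$, and case (b) of Prop.~\ref{prop:round} applies.

Otherwise $\chi=\chi_1\vee\chi_2$ has two modal sides.
The leaves at $q$ of the literals passed on the way serve only $(q,\psi)$.
For $q\in D$, let $\alpha_q$ be the least amount to spend on them in order to
support $(q,\psi)$ when $(q,\chi)$ is unsupported.
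Let $\gamma_q$ be the corresponding amount when $(q,\chi)$ is supported.
Then $\gamma_q\leq\alpha_q$ and $\gamma_q<\infty$.
Up to the nonnegative additive constant $\sum_{q\in D}\gamma_q$, our problem is
the one for $(\ell\vee\chi_1)\vee\chi_2$, where the new literal $\ell$ has price
$\alpha_q-\gamma_q$ at $q$.
This formula has width $b(\psi)\leq k$, and case (a) applies. \qed
\end{proof}

\subsection{Linear Formulas}

In a linear formula, the proof of a diamond that is below a box is a single
path with some leaves attached.
Two such paths can be made to coincide once they meet.
Read backwards, they form a forest.

\begin{proposition}
\label{prop:linear}
If $\phi$ is linear, $\MP(\phi)$ can be approximated within $O(\log n)$ in
polynomial time.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:simplify} and Prop.~\ref{prop:flat}, assume that $\phi$ is a
box whose propositional subformulas are literals.
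Call its outermost diamonds \emph{goals}.
Below a goal there is no box, and every conjunction has exactly one literal
side.
The \emph{frontier} consists of the goals and of the literals that are not below
a goal. Let $m$ be its size, and let $d$ be the number of subformulas on a
longest branch of $\phi$.

\emph{Trails.}
A \emph{step} leads from a node to a child, but never from a conjunction to its
literal side.
A \emph{trail} is a nonempty suffix of a sequence of nodes that leads by steps
from a goal node to a leaf.
The \emph{parent} of a trail is obtained by dropping its first node.
This makes the polynomially many trails into a forest, whose roots are the
trails with one node.

A trail with one node \emph{owns} that leaf.
A trail starting at a conjunction owns the literal child of that conjunction.
Other trails own nothing.
Let $c(f)$ be the price of the leaf owned by $f$, or $0$ if there is none.
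We discard the trails having a suffix of infinite cost.
For a goal node $g$, let $F_g$ be the set of trails starting at $g$.

If a suffix-closed set $Z$ of trails meets $F_g$, the leaves owned by $Z$
support $g$, and they cost at most $c(Z)$.
Conversely, let $X$ have finite cost.
At each supported inner node at or below a goal, fix one step to a supported
child.
Follow these steps from each supported goal node, and let $Z$ consist of all
suffixes of the resulting trails.
Each node starts at most one trail of $Z$, and a leaf under a conjunction has
only one parent.
So the trails of $Z$ own distinct leaves of $X$, all of them below goals.

\emph{Relaxation.}
We use the variables $y$ and the constraints~\eqref{eq:lp} for the nodes that
are not below a goal, with $y(q_0,\phi)=1$.
We add a variable $z_f\in[0,1]$ for each trail, with $z_f\leq z_e$ when $e$ is
the parent of $f$.
For each goal node $g$ we add variables $h_f\geq0$ for $f\in F_g$, with
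\[
\sum_{f\in F_g}h_f=y(g),\qquad
\sum_{f\in F_g:\ e\text{ is a suffix of }f}h_f\leq z_e
\quad\text{for every trail }e .
\]
We minimize $\sum_fc(f)z_f$ plus the sum of $w(v)y(v)$ over the frontier leaves
of finite price.
By the previous paragraph, the value $L$ is at most the optimum.

Buy the frontier leaves with $y\geq1/m$, at cost at most $mL$.
It now suffices to support the goal nodes with $y\geq1/m$.
Indeed, an induction using~\eqref{eq:lp} then shows that a node $(q,\chi)$ at or
above the frontier is supported if $y(q,\chi)\geq j/m$, where $j$ is the number
of frontier subformulas in $\chi$.

\emph{Rounding.}
Let $H\neq\emptyset$ be the set of these goal nodes that are still unsupported.
Ignore the trails with $z_f=0$.
As in~\cite{GKR}, put each root $f$ in $Z$ with probability $z_f$, and each
child $f$ of a trail $e\in Z$ with probability $z_f/z_e$, using independent
coins. Then $\Pr[f\in Z]=z_f$ and $\E\,c(Z)\leq L$.

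For $g\in H$ let $S_g=\sum_{f\in F_g\cap Z}h_f/z_f$, so that $\E S_g=y(g)$.
Two trails $f,f'$ are both in $Z$ with probability $z_fz_{f'}/z_e$ if $e$ is
their longest common suffix, and with probability $z_fz_{f'}$ if they have none.
Hence
\[
\E S_g^2\leq\sum_{f\in F_g}h_f\Bigl(y(g)+
\sum_{e\text{ suffix of }f}\frac1{z_e}
\sum_{f'\in F_g:\ e\text{ suffix of }f'}h_{f'}\Bigr)\leq(d+1)\,y(g).
\]
Let $t=1/(d+1)$, $\eta=t/m$, and $T_g=2tS_g-t^2S_g^2$.
Then $T_g\leq1$, $T_g=0$ if $Z$ misses $F_g$, and $\E T_g\geq t\,y(g)\geq\eta$.
Therefore
\[
\Phi=\frac1{|H|}\sum_{g\in H}T_g-\frac{\eta\,c(Z)}{2L}
\]
has expectation at least $\eta/2$.
(If $L=0$, then $c(Z)=0$ and we omit the last term.)
Now $\Phi$ is a sum of polynomially many terms, each depending on at most $2d$
coins.
The method of conditional expectations thus finds $Z$ with $\Phi\geq\eta/2$.
This $Z$ costs at most $2L/\eta$ and supports at least a fraction $\eta/2$
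of $H$.
As $\eta$ is a constant and $|H|\leq mn$, we are done after $O(\log n)$
rounds. \qed
\end{proof}

Propositions~\ref{prop:flat} and~\ref{prop:linear} give the algorithmic half of
the classification.

\begin{theorem}
\label{thm:up}
Let $\phi$ be any fixed formula.
There is a deterministic polynomial-time algorithm for $\MP(\phi)$ that is exact
if $\phi$ is flat with $\kappa(\phi)=2$, has ratio $\kappa(\phi)/2$ if $\phi$ is
flat, and has ratio $O(\log n)$ if $\phi$ is linear.
\end{theorem}

\section{Optimality of the Algorithms}
\label{sec:low}

\subsection{Patterns}

A \emph{pattern} of $\phi$ is a formula obtained by repeatedly replacing a
subformula with one of its immediate subformulas.
We disregard agents, names of literals, and the order of the two sides of a
connective.

In a \emph{free instance} of a formula, each modality $\mu$ has its own
transition relation $R_\mu$, in which every state has a successor.
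The prices of the leaves are arbitrary, and truth plays no role.
The next proposition lets us prove lower bounds on free instances of patterns,
even if all the modalities of $\phi$ belong to one agent.

\begin{proposition}
\label{prop:embed}
Let $\psi$ be a pattern of a uniform formula $\phi$.
A free instance of $\psi$ with $n$ states can be turned in polynomial time into
an instance of $\MP(\phi)$ with $O(n)$ states.
Solutions of finite cost translate in both directions without increasing the
cost.
\end{proposition}
\begin{proof}
When every state has a successor, a node is supported if all the leaves
reachable from it are bought, and unsupported if none is.
We use this fact twice.

First we build a free instance of $\phi$.
Every deleted modality gets the identity relation.
The leaves of a deleted side get price $0$ if it was the side of a conjunction,
and price $\infty$ if it was the side of a disjunction.
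The problem is unchanged.

Next we merge the relations.
The \emph{anchor} of a subformula is the nearest modality above it, or $*$ if
there is none.
The new states are the pairs $(q,\mu)$, where $\mu$ is a modality or $*$, and
the initial state is $(q_0,*)$.
Every agent can move from $(q,\mu)$ to $(q',\nu)$ when $\nu$ is a modality with
anchor $\mu$ and $q\,R_\nu\,q'$.
States left without a successor get a loop.
All literals of $\phi$ are true everywhere, which is possible as $\phi$ is
uniform.

A node $((q,\mu),\chi)$ is \emph{aligned} if $\mu$ is the anchor of $\chi$.
We identify it with the node $(q,\chi)$ of the free instance, and aligned leaves
keep their price.
For any other leaf $((q,\mu),\ell)$, consider the outermost modality above
$\ell$ that is neither $\mu$ nor above $\mu$.
The price is $0$ if this modality exists and is a box, and $\infty$ otherwise.

The children of an aligned conjunction or disjunction are aligned.
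An aligned node $((q,\mu),\nu)$, with $\nu$ a modality, has the same aligned
children as in the free instance.
It may also have stray children, at states $(q',\nu')$ where $\nu'\neq\nu$ has
anchor $\mu$.
A leaf reachable from such a child has its literal below $\nu$, and the second
component of its state is $\nu'$ or is below $\nu'$.
Since $\nu$ and $\nu'$ are incomparable and have the same anchor, this leaf is
not aligned and its price is determined by $\nu$.
Thus the stray children of a box can all be supported at no cost, and those of a
diamond cannot be supported at finite cost.
They do not affect the problem. \qed
\end{proof}

In the constructions below, a state for which a relation is not specified gets a
loop in that relation, and unspecified prices are infinite.

\subsection{Diamonds below Boxes}

An instance of \emph{Min-Rep} is a bipartite graph whose two sides are
partitioned into groups.
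A \emph{superedge} is a pair of groups joined by an edge.
We seek a smallest set of vertices that contains, for each superedge, both ends
of one of its edges.
We use the following results, where $N$ is the size of the instance.
For some $c>0$, Set Cover is NP-hard to approximate within
$c\log N$~\cite{RS}.
For every $\varepsilon>0$, Min-Rep has no polynomial-time
$2^{\log^{1-\varepsilon}N}$-approximation unless
$\mathrm{NP}\subseteq\mathrm{DTIME}(N^{\mathrm{polylog}\,N})$~\cite{Kor}.

\begin{proposition}
\label{prop:diamond}
Let $\phi$ be uniform.
If $\phi$ is not flat, Set Cover reduces to $\MP(\phi)$.
If $\phi$ is branching, so does Min-Rep.
Both reductions preserve costs.
\end{proposition}
\begin{proof}
A formula that is not flat has the pattern $\Box\Diamond p$.
Let the box lead from $q_0$ to the elements, and the diamond from each element
to the sets containing it. Give $p$ price $1$ at each set.

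A branching formula has the pattern $\Box\Diamond\Box p$ or a pattern
$\Box\Diamond(M_1p_1\wedge M_2p_2)$ with $M_1,M_2\in\{\Box,\Diamond\}$.
Let the outer box lead from $q_0$ to the superedges, and the next diamond from
each superedge to its edges.
In the first pattern, the inner box leads from an edge to its two ends.
In the second, $M_1$ leads to the left end and $M_2$ to the right end.
All leaves at vertices have price $1$.

In each case the solutions are those of the original problem, and
Prop.~\ref{prop:embed} concludes. \qed
\end{proof}

\subsection{Choices below Boxes}

A $j$-uniform hypergraph is \emph{$j$-partite} if its vertices come partitioned
into $j$ parts and each edge has one vertex in each part.
Guruswami, Sachdeva and Saket~\cite{GSS} show that, under the Unique Games
Conjecture, minimum weight vertex cover in such hypergraphs is NP-hard to
approximate within $j/2-\varepsilon$, for all $j\geq3$ and $\varepsilon>0$.
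A proof of the conjecture has been announced~\cite{UG}. We keep it as an
explicit hypothesis.

The same problem is APX-hard without any hypothesis, for every $j\geq 3$.
Indeed, vertex cover is APX-hard in cubic graphs~\cite{AK}.
Apart from components equal to $K_4$, these graphs can be 3-coloured
efficiently by Brooks' theorem, and we can pad each edge with vertices of
infinite weight.

Write $V_j$ for any bracketing of $\Box p_1\vee\dots\vee\Box p_j$.

\begin{lemma}
\label{lem:width}
A formula without diamonds of width $j\geq1$ has a pattern $V_j$.
\end{lemma}
\begin{proof}
We use induction on the formula.
A box with a propositional body has the pattern $\Box p_1$.
Any other box can be deleted.
At a conjunction we keep a side of maximal width, and at a disjunction we keep
the modal sides. \qed
\end{proof}

\begin{proposition}
\label{prop:partite}
If $\phi$ is uniform and flat with $j=\kappa^-(\phi)\geq3$, then weighted vertex
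cover in $j$-partite $j$-uniform hypergraphs reduces to $\MP(\phi)$, preserving
costs.
\end{proposition}
\begin{proof}
Suppose that a choice has width $j$.
By Lemma~\ref{lem:width}, $\Box V_j$ is a pattern of $\phi$.
Let the outer box lead from $q_0$ to the edges, and let $\Box p_i$ lead from an
edge to its vertex in part $i$.
The price of $p_i$ at that vertex is its weight.

Otherwise a box of width $j-1\geq2$ is below a choice.
Its body also has width $j-1$, so $\Box(p_0\vee\Box V_{j-1})$ is a pattern of
$\phi$.
Number the parts from $0$.
Let the outer box lead from $q_0$ to the vertices of part $0$, the middle box
from such a vertex to the edges containing it, and $\Box p_i$ from an edge to
its vertex in part $i$.
We omit isolated vertices, and prices are again weights.

In both cases the root is supported exactly when the bought vertices meet every
edge. We conclude with Prop.~\ref{prop:embed}. \qed
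\end{proof}

\subsection{Forks below Choices}
\label{sec:forks}

It remains to treat the case $\kappa=3$ and $\kappa^-=2$.
Here a fork of width $2$ is below a choice.
By Lemma~\ref{lem:width}, the formula has the pattern
\[
\phi^*=\Box\bigl(p_0\vee((\Box p_1\vee\Box p_2)\wedge\Box p_3)\bigr).
\]
Deleting either side of the fork in $\phi^*$ leaves a polynomial case.
The difficulty is that one purchase of $p_0$ replaces both sides at once.

\begin{proposition}
\label{prop:fork}
If a uniform formula $\phi$ has the pattern $\phi^*$, then $\MP(\phi)$ is
APX-hard.
\end{proposition}
\begin{proof}
Let $(V,E)$ be a cubic graph whose smallest vertex cover has size $\tau$.
We build a free instance of $\phi^*$.
Each $v\in V$ is a state where $p_1,p_2,p_3$ have prices $1,1,3$.
These three literals have price $0$ at a state $\top$ and price $\infty$ at a
state $\bot$.
The outer box leads from $q_0$ to \emph{test} states.
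A test $(s_1,s_2,s_3)$ has $s_i$ as its only successor for $\Box p_i$.
For each edge $uv$, oriented arbitrarily, there is a test $(u,v,\top)$ where
$p_0$ has price $\infty$.
For each vertex $v$ there are tests $(v,\bot,v)$ and $(\bot,v,v)$ where $p_0$
has price $2$.

Fix a solution of finite cost, and let $x_i(v)\in\{0,1\}$ tell whether it buys
$(v,p_i)$.
The edge tests force $C=\{v: x_1(v)=1\text{ or }x_2(v)=1\}$ to be a vertex
cover.
Dropping the argument $v$, the amount spent on $v$ and its two tests is at least
\[
x_1+x_2+3x_3+2(1-x_1x_3)+2(1-x_2x_3).
\]
This equals $4+x_1+x_2$ if $x_3=0$, and $7-x_1-x_2$ if $x_3=1$.
So the solution costs at least $4|V|+|C|$.
Conversely, given a cover $C$, buy all three leaves of each $v\in C$, and buy
$p_0$ at both tests of each $v\notin C$.
Together with the free leaves, this is a solution of cost $4|V|+|C|$.

The optimum is thus $4|V|+\tau$.
In a cubic graph $\tau\geq|V|/2$, so a $(1+\varepsilon)$-approximate solution
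yields a cover of size at most $(1+9\varepsilon)\tau$.
We conclude with~\cite{AK} and Prop.~\ref{prop:embed}. \qed
\end{proof}

Propositions~\ref{prop:diamond},~\ref{prop:partite} and~\ref{prop:fork} combine
into the second half of the classification.
The reductions have polynomial size, which affects only the values of $c$ and
$\varepsilon$.

\begin{theorem}
\label{thm:low}
Let $\phi$ be a fixed uniform formula and let $\varepsilon>0$.
\begin{enumerate}
\item If $\phi$ is flat and $\kappa(\phi)\geq3$, then $\MP(\phi)$ is APX-hard.
Under the Unique Games Conjecture, it is NP-hard to approximate within
$\kappa^-(\phi)/2-\varepsilon$.
\item If $\phi$ is not flat, then $\MP(\phi)$ is NP-hard to approximate within
$c\log n$ for some $c>0$.
\item If $\phi$ is branching, then $\MP(\phi)$ has no polynomial-time
$2^{\log^{1-\varepsilon}n}$-approximation unless
$\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.
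\end{enumerate}
\end{theorem}

\begin{corollary}
Assume $\mathrm{P}\neq\mathrm{NP}$ and let $\phi$ be uniform.
Then $\MP(\phi)$ has a constant-factor approximation if and only if $\phi$ is
flat, and it is polynomial if and only if moreover $\kappa(\phi)=2$.
If $\phi$ is flat and no fork is below a choice, then under the Unique Games
Conjecture the infimum of the achievable ratios is exactly $\kappa(\phi)/2$.
\end{corollary}

One might hope that the best ratio for a flat formula is always $\kappa/2$ or
$\kappa^-/2$. Unless $\mathrm{P}=\mathrm{NP}$, this fails for $\phi^*$.
Proposition~\ref{prop:fork} rules out the value $1$, and the next proposition
rules out $3/2$.

\begin{proposition}
\label{prop:75}
$\MP(\phi^*)$ can be approximated within $7/5$ in polynomial time.
\end{proposition}
\begin{proof}
Solve the relaxation~\eqref{eq:lp} with $y(q_0,\phi^*)=1$.
Draw $u$ uniformly from $[0,1]$, and let $(\theta_1,\theta_2,\theta_3)$ be
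\[
(u,1-u,u),\qquad(u/2,u/2,u),\qquad\text{or}\qquad(u,1-u,u/2)
\]
with probabilities $1/5$, $2/5$ and $2/5$.
For $i\in\{1,2,3\}$, buy $(q,p_i)$ when $y(q,p_i)\geq\theta_i$.
Then buy $(q,p_0)$ at each successor $q$ of $q_0$ where the fork is unsupported.

Each $\theta_i$ is halved with probability $2/5$, so $(q,p_i)$ is bought with
probability at most $\frac75y(q,p_i)$.
Now let $q$ be a successor of $q_0$, and write $z=y(q,p_0)$ and
$y_i=y(q,\Box p_i)$.
We have $y_1+y_2\geq1-z$ and $y_3\geq1-z$, and $(q,\Box p_i)$ is supported when
$y_i\geq\theta_i$.
With the first triple, each side of the fork fails with probability at most $z$.
With the second, neither side fails unless $u>1-z$.
With the third, the fork fails with probability at most
$\min\{1,z+\max\{0,2z-1\}\}\leq\frac32z$.
Altogether, $(q,p_0)$ is bought with probability at most
\[
\tfrac15\cdot2z+\tfrac25\cdot z+\tfrac25\cdot\tfrac32z=\tfrac75z .
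\]
We derandomize as in Prop.~\ref{prop:round}. \qed
\end{proof}

\section{Conclusion and discussion}

We have classified the uniform formulas of Multi-agent Modal Logic K by the
difficulty of finding a cheapest proof with transpositions.
Under the stated complexity assumptions there are four classes.
They are separated by the position of diamonds and forks and by the number
$\kappa$.

Some questions remain.
When $\kappa^-<\kappa$, we locate the best constant only in an interval of
length $1/2$, and Prop.~\ref{prop:75} shows that it can lie strictly inside.
We do not know its value even for $\phi^*$.
We have not determined the constant in front of $\log n$ for linear formulas
either.

The lower bounds rely on our conventions.
Without uniformity, a hard pattern may be unusable, as in
$\Box\Diamond\Box p\wedge(r\wedge\neg r)$.
If different occurrences of an atom were allowed to share one payment, a hard
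pattern might be absorbed, as in $\Box\Diamond\Box p\wedge\Box\Box\Box p$ with a
single agent.
For formulas with distinct atoms neither issue arises.
A classification covering both situations would have to take the meaning of the
formula into account, and not only its shape.
The reductions also use prices that vary with the state, and the classification
for constant prices may be different.

Finally, our algorithms read the whole automaton, whereas MPS explores it on
demand.
It would be interesting to know whether the relaxations of Sect.~\ref{sec:alg}
can serve as effort numbers in a best first search, at least for the formulas
with $\kappa=2$, where they are exact.

\end{document}
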